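# A Nonparametric Pairwise Strategic Network Formation Model: Identification from Correlated Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a directed network in which each pair of agents plays a binary game of complete information. Payoffs are unknown increasing functions of latent sender and receiver types, the strategic effect varies across pairs, the two shocks in a pair have an unknown copula, and equilibrium selection is unrestricted. Only one adjacency matrix is observed. We show that strategic effects are point identified, on the range where payoffs with and without reciprocation overlap, if the copula has no local symmetry. This covers Gaussian and $t$ copulas with nonzero correlation and almost every polynomial copula. Identification fails for independent shocks and for all smooth Archimedean copulas. Among real-analytic copula densities, we characterize exactly when local identification holds. Under one further rank condition, a two-step estimator recovers the identified part of all $n(n-1)$ strategic effects uniformly, at a rate arbitrarily close to $n^{-1/2}$.

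## 1 Introduction

Links in directed networks tend to be returned. Two countries may waive visas for each other because each responds to the other's policy. They may also do so because both are open and popular, or because they share an unobserved affinity. Only under the first explanation does a change in one decision cause a change in the other.

Hoshino (2020) proposes a model containing all three explanations. Each pair plays a game with strategic complementarity, agents have sender and receiver effects, and shocks are correlated within pairs. His identification result (Theorem 2.3) uses a linear payoff with a constant strategic effect, a parametric shock distribution, and player-specific covariates. It also assumes that the correlation parameter is known or uniquely maximizes a profile likelihood. His Remark 2.4 asks whether shape restrictions on the shocks offer another route. Behind this lies a more basic question: does a network reveal strategic behavior, or is the answer supplied by functional form?

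Two literatures bear on this question. The first studies networks with degree heterogeneity. Graham (2017) and Dzemski (2019) use additive effects and a parametric shock distribution. Gao (2020) and Zeleneev (2026) relax these restrictions, but have no strategic interaction. Reciprocity is estimated in logistic models by Feng et al. (2026) and Yan, Li and Zhang (2026), and Pelican and Graham (2020) test for strategic interaction. Gao, Li and Xu (2026) allow general link interdependence with a linear index and additive effects. They obtain bounds, and point identification under logistic shocks and further conditions.

The second literature studies binary games with observed payoff shifters. Tamer (2003) and Fox and Lazzati (2017) use shifters with large support. Kline (2016) and Zhou (2019) allow bounded shifters, with linear payoffs and a unimodal or symmetric shock density. Lee and Salanié (2018) study nonparametric thresholds, including entry games, with observed instruments. We know of no published result that identifies strategic effects when payoffs and shocks are both nonparametric and the shifters are bounded and unobserved.

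This paper gives such a result and shows where it stops. We keep the pairwise game, and drop the covariates, the linear index, the constant strategic effect and the parametric distribution. The agents' latent types vary continuously over a square. There are three findings.

1. If the copula of the shocks is *rigid*, meaning that it has no local symmetry, the causal effect of reciprocation is identified for every pair whose thresholds lie in an overlap range. For the other pairs we identify a lower bound, and whether the effect is zero.
2. If the copula is Archimedean, a continuum of strategic effects can generate the same distribution of the network. Independence is such a case. Correlated shocks, usually regarded as the obstacle to identification, are here its source.
3. Under a rank condition, the identified quantities can be estimated as fast as the link probabilities.

The idea is as follows. One-way links are unaffected by equilibrium selection (Bresnahan and Reiss, 1990; Berry, 1992; Hoshino, 2020). We show that their probabilities reveal the shock distribution on a rectangle, up to an unknown distortion of each axis. To measure the strategic effect, one must find the diagonal in this distorted picture. Since agents' labels are arbitrary, the two shocks are exchangeable, so the diagonal is a mirror line of the distribution. A rigid copula has only one mirror line, whereas an Archimedean copula has a continuum.

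Several techniques have precedents. Separating latent factors through a product support appears in Wang and Jordan (2021). Iterating a monotone map to a fixed point is used by Torgovitsky (2015) and D'Haultfœuille and Février (2015). Our outward extension of an identified region resembles that of Gao (2020). The distance between agents in our first step is that of Zhang, Levina and Zhu (2017).

**Organization of the paper:** Section 2 presents the model and the identification results. Section 3 treats estimation, and Section 4 concludes. Proofs are in the Appendix.

**Notation:** "Smooth" means infinitely differentiable, up to the boundary on closed sets. We write $\partial_1,\partial_2$ for partial derivatives, $\mathrm{id}$ for the identity map, and $|\cdot|$ for the Euclidean norm or the length of an interval. The letter $K$ denotes a positive constant that may change from line to line.

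## 2 Model Setup and Identification

### 2.1 Pairwise strategic network formation model

We observe the adjacency matrix $G_n=(g_{ij})$ of a directed network on $n$ agents, with $g_{ii}=0$. Agent $i$ has an unobserved type $\xi_i=(A_i,B_i)$ in $X=[0,1]^2$, consisting of a sender type and a receiver type. Given $g_{ji}=q$, her gain from linking to $j$ is $\pi_q(A_i,B_j)-\epsilon_{ij}$. Each pair plays a pure-strategy Nash equilibrium:

$$g_{ij}=\mathbf 1\{\epsilon_{ij}\le \pi_{g_{ji}}(A_i,B_j)\},\qquad i\ne j. \tag{2.1}$$

We normalize $\epsilon_{ij}$ to be uniform on $(0,1)$. The *threshold* $\pi_q$ is then the probability that $i$ would link to $j$ if $j$'s choice were fixed at $q$. The causal effect of reciprocation is

$$\tau(a,b)=\pi_1(a,b)-\pi_0(a,b).$$

Without covariates, Hoshino's payoff has the additive form $\pi_q(a,b)=F(f_A(a)+f_B(b)+\alpha q)$ with $F$ known. We leave $\pi_0$ and $\pi_1$ unspecified, subject to $\pi_0\le\pi_1$.

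Both $(0,0)$ and $(1,1)$ can be equilibria for the same pair. A *selection* is any rule for choosing a solution of (2.1). It may depend on all types and shocks in the network and on further randomization. Under every selection, the one-way link $y_{ij}=g_{ij}(1-g_{ji})$ satisfies

$$y_{ij}=\mathbf 1\{\epsilon_{ij}\le\pi_0(A_i,B_j),\ \epsilon_{ji}>\pi_1(A_j,B_i)\}.$$

Let $C$ be the joint distribution function of $(\epsilon_{ij},\epsilon_{ji})$, and put $Q(u,w)=u-C(u,w)$. An agent of type $x=(a,b)$ has a one-way link to an agent of type $x'=(a',b')$ with probability

$$W(x,x')=Q\big(\pi_0(a,b'),\,\pi_1(a',b)\big). \tag{2.2}$$

### 2.2 Continuous heterogeneity

**Assumption 2.1.** (i) The types are i.i.d. with law $\mu$, which has uniform margins and a density on $X$ bounded away from zero and infinity. (ii) The pairs $(\epsilon_{ij},\epsilon_{ji})$, $i<j$, are i.i.d. and independent of the types. Their copula $C$ is symmetric and smooth on $(0,1)^2$, with density $c>0$ there.

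**Assumption 2.2.** (i) The functions $\pi_0\le\pi_1$ from $X$ to $(0,1)$ are smooth with strictly positive partial derivatives. (ii) $\ell\equiv\pi_1(0,0)<r\equiv\pi_0(1,1)$.

Uniform margins mean that types are measured by their ranks. Sender and receiver types may be dependent, but every combination must occur. This support condition is substantive, and is what allows us to work without observed shifters. Symmetry of $C$ says that the numbering of agents carries no information.

Let $I_q$ be the range of $\pi_q$. Assumption 2.2(ii) says that the *overlap* $O=I_0\cap I_1=[\ell,r]$ has positive length. It holds whenever $W>1/2$ somewhere, because $r\le \ell$ would imply $W\le\Pr(\epsilon_{ij}<\epsilon_{ji})= 1/2$.

Say that a set of partners $U\subset X$ *reveals types* if $x\mapsto (W(x,z))_{z\in U}$ is injective on $X$ and, at each $x$, the gradients $\nabla_xW(x,z)$, $z\in U$, span $\mathbb R^2$.

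**Assumption 2.3.** $X$ reveals types.

This rules out redundant types. A *structure* is any $S=(\mu,\pi_0,\pi_1,C)$ satisfying Assumptions 2.1–2.3. Two structures are *observationally equivalent* if, for every $n$, there are selections under which they give the same law of $G_n$. The next condition is imposed only on the true structure.

**Assumption 2.4.** Every nonempty open subset of $X$ reveals types.

Assumptions 2.3 and 2.4 will hold automatically when $C$ is rigid.

### 2.3 Identification

The first result recovers the types and an ordinal version of the game.

**Theorem 2.1 (Ordinal identification).** *Suppose that $S$ satisfies Assumptions 2.1–2.4 and that the structure $\tilde S$ is observationally equivalent to $S$. Then $\tilde\mu=\mu$, and there are smooth functions $\varphi$ on $I_0$ and $\psi$ on $I_1$, with positive derivatives, such that*

$$\tilde\pi_0=\varphi\circ\pi_0,\qquad \tilde\pi_1=\psi\circ\pi_1,\qquad \tilde Q(\varphi(u),\psi(w))=Q(u,w)\ \text{ on } I_0\times I_1. \tag{2.3}$$

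Strategic effects depend on how $\varphi$ and $\psi$ are aligned. Let $\tilde O$ be the overlap of $\tilde S$, and define $\gamma=\psi^{-1}\circ\varphi$ on $J=\varphi^{-1}(\tilde O)$. Symmetry of $\tilde C$ gives $\tilde Q(u,w)-\tilde Q(w,u)=u-w$. Hence (2.3) implies

$$Q(u,\gamma(u'))-Q(u',\gamma(u))=\varphi(u)-\varphi(u'),\qquad u,u'\in J. \tag{2.4}$$

The question is whether $\gamma=\mathrm{id}$ is the only solution.

A *local symmetry* of $C$ is a pair $(f_0,f_1)$ of increasing diffeomorphisms between open subintervals of $(0,1)$ such that

$$c(f_0(u),f_1(w))f_0'(u)f_1'(w)=c(u,w)$$

on the product of their domains. We call $C$ **rigid** if every local symmetry is a pair of identity maps.

We say that $C$ is of **Archimedean type** on an interval if there is a smooth function $v\not\equiv0$ on that interval such that, for all $u,w$ in it,

$$\partial_u\{v(u)c(u,w)\}=\partial_w\{v(w)c(u,w)\}. \tag{2.5}$$

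This says that the flow of the vector field $(v(u),-v(w))$ consists of local symmetries. A rigid copula is therefore not of Archimedean type on any interval. An Archimedean copula $f^{-1}(f(u)+f(w))$ with a smooth generator satisfies (2.5) with $v=-1/f'>0$. Examples are the independence, Clayton, Frank and Gumbel copulas.

Define the *overlap thresholds* and the *overlap set* by

$$\bar\pi_q(x)=\big|[0,\pi_q(x)]\cap O\big|,\qquad X_O=\{x:\pi_0(x)\ge\ell,\ \pi_1(x)\le r\}.$$

Then

$$\bar\pi_1-\bar\pi_0=\min(\pi_1,r)-\max(\pi_0,\ell)\le\tau,$$

with equality on $X_O$. Except at the corners $(0,0)$ and $(1,1)$, the left side is positive if and only if $\tau$ is. In the additive model, $X_O$ consists of the pairs whose index is at least $\alpha$ away from both ends of its range.

**Theorem 2.2 (Identification).**

*(i) Suppose that Assumptions 2.1 and 2.2 hold and $C$ is rigid. Then Assumptions 2.3 and 2.4 hold. Every observationally equivalent structure has the same $\mu$, $\bar\pi_0$, $\bar\pi_1$ and $X_O$, and the same density $c(\ell+\cdot,\ell+\cdot)$ on $[0,r-\ell]^2$. In particular, $\tau$ is point identified on $X_O$.*

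*(ii) Suppose that Assumptions 2.1–2.4 hold and $C$ is not of Archimedean type on $O$. Then these objects are locally identified: there is $\delta>0$ such that they are shared by every observationally equivalent structure with $\max_q\sup_X|\tilde\pi_q-\pi_q|<\delta$.*

The competing structures are not assumed to be rigid or to belong to any parametric family. Rigidity is a property of the true copula, and it is a common one.

**Proposition 2.3.** *The following copulas are rigid:*

*(i) Gaussian and Student $t$ copulas with correlation $\rho\ne0$;*

*(ii) symmetric copulas with a positive density $\sum_{i,j=0}^d c_{ij}u^iw^j$, where $d\ge2$, $c_{dd}\ne0$ and the matrix $(c_{ij})$ is nonsingular.*

*The conditions in (ii) hold for almost every such density of degree $d$. Rigid copulas are uniformly dense among symmetric copulas.*

For the converse, call a selection *interior* if the pairs with two equilibria choose $(1,1)$ independently, with a probability $\sigma(\xi_i,\xi_j)$ that is symmetric and bounded away from $0$ and $1$.

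**Theorem 2.4 (Failure of identification).** *Suppose that Assumptions 2.1–2.3 hold, $\pi_0<\pi_1$ on $X$, and the selection is interior.*

*(i) Let $C$ be of Archimedean type on an open interval containing $O$. Then there are structures $S_s$, with $S_0=S$ and thresholds smooth in $s$, that generate the same law of $G_n$ for every $n$ but have different overlap thresholds for small $s\ne0$. If $v>0$, then $d\tau_s(x)/ds\ne0$ at $s=0$ for every $x$ with $\pi_0(x)>\ell$ and $\pi_1(x)<r$.*

*(ii) Whatever the copula, $\ell$ is not identified, and neither is $\tau(x)$ at any $x\notin X_O$.*

Under independence the failure is easy to see. Then $W=\pi_0(a,b')\{1-\pi_1(a',b)\}$, and a constant can be moved from one factor to the other. Equilibrium selection absorbs the resulting change in mutual links.

Part (ii) shows that $X_O$ cannot be enlarged in Theorem 2.2. Part (i) gives an exact dichotomy for analytic densities.

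**Corollary 2.5.** *Suppose that Assumption 2.4 and the hypotheses of Theorem 2.4 hold, and that $c$ is real-analytic. Then the overlap thresholds are locally identified if and only if $C$ is not of Archimedean type on $(0,1)$.*

**Remark 2.6 (Covariates and groups).** With a discrete observed attribute, the results apply within each of its cells, and the whole structure may differ across cells. Alternatively, suppose that within a group of identical agents the thresholds are increasing in an exogenous scalar $Z_{ij}$, with $(Z_{ij},Z_{ji})$ supported on a square. The observable function $Q(\pi_0(Z_{ij}),\pi_1(Z_{ji}))$ then gives (2.3) directly, and the argument from (2.4) onward is unchanged.

## 3 Two-Step Estimation

Fix an integer $k\ge2$ and set

$$h=n^{-1/(2k+4)},\qquad m=\lceil nh^2\rceil,\qquad \eta_n=h^k=n^{-k/(2k+4)}.$$

### 3.1 First-step estimator

We first estimate the probabilities of one-way links. Let $M_{il}=n^{-1}\sum_jy_{ij}y_{lj}$ for $i\ne l$, and $M_{ii}=0$. Let $N_i$ consist of the $m$ agents $j$ with the smallest values of

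$$\hat d(i,j)=\max_{l\ne i,j}|M_{il}-M_{jl}|.$$

Choose weights $\omega_i=(\omega_{ij})_{j\in N_i}$ to minimize

$$m\max_j|\omega_{ij}|+\eta_n^{-1}\max_{0\le p<k}\ \max_{l_1,\dots,l_p\ne i}\Big|\sum_{j\in N_i}\omega_{ij}\prod_{s=1}^p(M_{jl_s}-M_{il_s})-\mathbf 1\{p=0\}\Big|. \tag{3.1}$$

These weights imitate a local polynomial smoother in the unobserved types. Put $\hat P_{ij}=\sum_{i'\in N_i}\sum_{j'\in N_j}\omega_{ii'}\omega_{jj'}y_{i'j'}$.

**Theorem 3.1.** *Under Assumptions 2.1–2.3, with probability approaching one, $\max_{i,j}|\hat P_{ij}-W(\xi_i,\xi_j)|\le K\eta_n$.*

### 3.2 Minimum distance estimator

A *fit* consists of a triple $\theta=(\pi_0,\pi_1,C)$ and candidate types $x_1,\dots,x_n\in X$. Its discrepancy is

$$\Delta_n=\max_{i,j}|\hat P_{ij}-W_\theta(x_i,x_j)|+\sup_{z\in X}\min_i|z-x_i|.$$

The second term makes the candidate types fill the square.

One-way links alone cannot distinguish $g_{ij}$ from $1-g_{ji}$, so we use the remaining links to fix an orientation. Rank agents by the sum of the two coordinates of $x_i$. A fit is *oriented* if the top $m$ agents have more links among themselves than the bottom $m$.

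**Assumption 3.1.** The parameter space $\Theta$ contains the true triple and consists of triples satisfying Assumptions 2.1(ii), 2.2 and 2.3. It is compact under $C^1$ convergence of $\pi_q$ on $X$ and of $C$ on compact subsets of $(0,1)^2$.

**Assumption 3.2.** The true gradients $\nabla_xW((0,0),(a',0))$, $a'\in[0,1]$, span $\mathbb R^2$.

The space $\Theta$ may be infinite dimensional and may contain copulas that are not rigid. Assumption 3.2 holds, for example, in the additive model with jointly normal shocks. There the ratio of the two partial derivatives is an analytic function of the partner's index. It is nonzero and tends to zero as that index tends to $-\infty$, so it is not constant on any interval.

Our estimator is any oriented fit $(\hat\theta,(\hat A_i,\hat B_i)_{i\le n})$, with $\hat\theta\in\Theta$, whose discrepancy is within $\eta_n$ of the infimum over such fits. Let $\bar\pi_q^{\hat\theta}$ denote its overlap thresholds.

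**Theorem 3.2.** *Suppose that Assumptions 2.1, 2.2, 3.1 and 3.2 hold and $C$ is rigid. Then, with probability approaching one uniformly over selections,*

$$\max_{q\in\{0,1\}}\ \max_{i\ne j}\big|\bar\pi_q^{\hat\theta}(\hat A_i,\hat B_j)-\bar\pi_q(A_i,B_j)\big|\le Kn^{-k/(2k+4)}.$$

Thus $\bar\pi_1^{\hat\theta}-\bar\pi_0^{\hat\theta}$ estimates the strategic effect of every pair in the overlap set, and the lower bound for every other pair. For large $k$ the rate approaches $n^{-1/2}$. That is the rate at which $n-1$ pairs locate one agent's type when everything else is known.

## 4 Conclusion

A single network can separate strategic reciprocation from degree heterogeneity and correlated shocks without covariates or parametric functional forms. Whether it does so depends on the symmetries of the shock distribution. With correlated normal shocks, the effects on the overlap set are identified even against nonparametric alternatives. With independent shocks and interior selection, they are not.

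Several limitations remain. The network is dense, there are no externalities between pairs, and types must fill a square. For copulas that are neither rigid nor of Archimedean type, we establish only local identification. Finally, the estimator shows what is statistically attainable, but we provide neither an efficient algorithm nor a limiting distribution.

# Appendix

## A Notations

Write $0$ for the corner $(0,0)$ and $X_t=[0,t]^2$. The *axes* are the bottom and left edges of $X$. Put

$$p(x,x')=(\pi_0(a,b'),\pi_1(a',b)),$$

so that $W=Q\circ p$. Since $(a,b')$ and $(a',b)$ vary independently,

$$V_t\equiv p(X_t\times X_t)=[\pi_0(0),\pi_0(t,t)]\times[\pi_1(0),\pi_1(t,t)].$$

Also put $V_*=[\pi_0(0),\pi_0(1,0)]\times[\pi_1(0),\pi_1(1,0)]$. This is the image under $p$ of the pairs of points on the bottom edge.

Because $c>0$, we have $\partial_1Q>0$, $\partial_2Q<0$ and $\partial_1\partial_2Q=-c$. Hence $W(x,x')$ is strictly increasing in $a$ and strictly decreasing in $b$.

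## B Proofs of Theorems

We start with Theorem 3.1, which is also used in the identification argument.

### Proof of Theorem 3.1

Let $\Lambda(x,z)=\int W(x,x')W(z,x')\,d\mu(x')$ and $\delta_n=\sqrt{\ln n/n}=o(\eta_n)$. Let $E_n$ be the event that the following hold.

- (a) Every square in $X$ with side $s\ge K\delta_n$ contains between $ns^2/K$ and $Kns^2$ types. The empirical distribution function of the types is uniformly within $\eta_n$ of that of $\mu$.
- (b) $\max_{i\ne l}|M_{il}-\Lambda(\xi_i,\xi_l)|\le K\delta_n$.
- (c) The three matrices with off-diagonal entries $y_{ij}$ and $\mathbf 1\{\epsilon_{ij}\le\pi_q(A_i,B_j)\}$, $q=0,1$, are within $K\sqrt n$ in spectral norm of their means given the types.

This event does not depend on the selection, and $\Pr(E_n)\to1$ for large $K$. Indeed, (a) follows from Chernoff's bound on a grid and the root-$n$ convergence of empirical distribution functions. Part (b) follows from Hoeffding's inequality and a union bound. For (c), a centered $n\times n$ matrix with independent, uniformly bounded entries has norm at most $K\sqrt n$ with probability approaching one (Vershynin, 2018, Theorem 4.4.5). Apply this separately to the upper and lower triangles. We work on $E_n$.

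*Neighborhoods.* If $\Lambda(x,\cdot)=\Lambda(\bar x,\cdot)$, evaluating at $x$ and $\bar x$ and subtracting gives $\int\{W(x,\cdot)-W(\bar x,\cdot)\}^2d\mu=0$. Next suppose that a directional derivative of $\Lambda(\cdot,z)$ at $x$ vanishes for all $z$. Differentiating in $z$, in the same direction, at $z=x$ shows that this derivative of $W(\cdot,x')$ vanishes for all $x'$. By Assumption 2.3, $x\mapsto\Lambda(x,\cdot)$ is therefore injective with injective derivative.

By compactness, there are finitely many small squares with the following property. For any choice of one point $z_s$ in each, $x\mapsto(\Lambda(x,z_s))_s$ is bi-Lipschitz, and at every $x$ two of its coordinates have a Jacobian determinant bounded away from zero. The constants do not depend on the choice. Each of these squares contains at least three agents for large $n$, so (b) gives

$$|\xi_i-\xi_j|/K-K\delta_n\le\hat d(i,j)\le K|\xi_i-\xi_j|+K\delta_n.$$

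By (a), $N_i$ contains every agent within $h/K$ of $\xi_i$ and none farther than $Kh$.

*Weights.* For weights bounded by $K/m$, replacing $M$ by $\Lambda$ changes each sum in (3.1) by $O(\delta_n+1/m)=O(\eta_n)$. The term $1/m$ accounts for the indices $j=l_s$.

The set $N_i$ contains all agents in some square with side of order $h$ and a vertex at $\xi_i$. Place a $k\times k$ grid of small cells in this square, each containing at least $m/K$ agents, and use equal weights within cells. Choose the cell totals so that every polynomial of degree less than $k$ in each variable is reproduced at $\xi_i$. If the cells are a small enough fraction of the square, this linear system is a small perturbation of Lagrange interpolation, so the totals are bounded. By Taylor's theorem, these weights make (3.1) bounded, uniformly in $i$.

The minimizing weights are thus bounded by $K/m$, and each expression in absolute value in the second term of (3.1) is $O(\eta_n)$. Take two functions $\Lambda(\cdot,\xi_l)$, $l\ne i$, as local coordinates at $\xi_i$. Taylor expansion in these coordinates gives

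$$\sum_j\omega_{ij}f(\xi_j)=f(\xi_i)+O(\eta_n),$$

uniformly over $f$ with bounded derivatives up to order $k$. Applying this to both arguments of $W$ bounds the smoothing error of $\hat P_{ij}$ by $K\eta_n$. By (c), the remaining error is at most $K\sqrt n\,|\omega_i||\omega_j|\le K\sqrt n/m\le K\eta_n$. ∎

Since $\mathbf 1\{\epsilon_{ij}\le\pi_0\}\le g_{ij}\le\mathbf 1\{\epsilon_{ij}\le\pi_1\}$ and $\sqrt n/m\to0$, part (c) has another consequence on $E_n$. Uniformly over sets $H$ of $m$ agents,

$$\min_{i,j\in H}\pi_0(A_i,B_j)-o(1)\le m^{-2}\sum_{i,j\in H}g_{ij}\le\max_{i,j\in H}\pi_1(A_i,B_j)+o(1). \tag{B.1}$$

As $m/n\to0$ and $\ell<r$, the true fit is oriented on $E_n$ for large $n$, and its discrepancy is $O(\eta_n)$.

**Lemma B.1.** *Let $S$ satisfy Assumptions 2.1–2.4. Take a sequence of realizations in $E_n$, and oriented fits $(\theta_n,(x_i^n))$ with $\Delta_n\to0$. Suppose that $\theta_n\to\tilde\theta$ in $C^1$, where $\tilde\theta$ satisfies Assumptions 2.1(ii), 2.2 and 2.3. Then, along a subsequence,*

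$$\max_i|x^n_i-T\xi_i|\to0,$$

*where $T(a,b)=(T_A(a),T_B(b))$ for increasing diffeomorphisms $T_A,T_B$ of $[0,1]$. Moreover, (2.3) holds with $\tilde\pi_q\circ T$ in place of $\tilde\pi_q$.*

*Proof.* *Step 1: the types are related by a diffeomorphism.* Along a subsequence, the sets $\{(\xi_i,x_i^n):i\le n\}$ converge in Hausdorff distance to a compact set $\Gamma$. Both projections of $\Gamma$ equal $X$. By Theorem 3.1, $W(x,x')=\tilde W(\tilde x,\tilde x')$ whenever $(x,\tilde x)$ and $(x',\tilde x')$ belong to $\Gamma$. Assumption 2.3 for both triples shows that $\Gamma$ is the graph of a homeomorphism $T$. Thus $\max_i|x_i^n-T\xi_i|\to0$ and

$$W(x,x')=\tilde W(Tx,Tx').$$

Given $x$, choose $z_1,z_2$ so that $\tilde F=(\tilde W(\cdot,Tz_1),\tilde W(\cdot,Tz_2))$ has a nonsingular derivative at $Tx$. Near $x$ we have $T=\tilde F^{-1}\circ(W(\cdot,z_1),W(\cdot,z_2))$, so $T$ is smooth. The same argument applies to $T^{-1}$.

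*Step 2: the corners are fixed.* A diffeomorphism of the square maps corners to corners and edges to edges. The corners $(1,0)$ and $(0,1)$ are the unique maximizer and minimizer of both $W(\cdot,x')$ and $\tilde W(\cdot,Tx')$. They are therefore fixed.

Suppose that $T$ exchanges $(0,0)$ and $(1,1)$. By (a), the true types of the top $m$ agents in the fit converge to $(0,0)$, and those of the bottom $m$ converge to $(1,1)$. By (B.1), the link densities of these two sets are at most $\ell+o(1)$ and at least $r-o(1)$, respectively. This contradicts orientation.

So $T$ fixes all corners and maps each axis increasingly onto itself. Relabel the sender and receiver types of $\tilde\theta$ by these two maps. We may then assume that $T=\mathrm{id}$ on the axes, and must show that $T=\mathrm{id}$ on $X$.

*Step 3: the thresholds agree ordinally.* Taking $x=(a,0)$ and $x'=(0,b')$ gives

$$Q(\pi_0(a,b'),\ell)=\tilde Q(\tilde\pi_0(a,b'),\tilde\ell).$$

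Hence $\tilde\pi_0=\varphi\circ\pi_0$, where $\varphi=\tilde Q(\cdot,\tilde\ell)^{-1}\circ Q(\cdot,\ell)$. Taking $x=(0,b)$ and $x'=(a',0)$ similarly gives $\tilde\pi_1=\psi\circ\pi_1$. Both maps are smooth with positive derivatives. With $Q^*(u,w)=\tilde Q(\varphi(u),\psi(w))$, we have

$$Q(p(x,x'))=Q^*(p(Tx,Tx')). \tag{B.2}$$

Taking both points on the bottom edge shows that $Q^*=Q$ on $V_*$.

*Step 4: $T$ is the identity near the origin.* For small $t>0$, $p$ maps all pairs of points from $X_t\cup TX_t$ into $V_*$. By (B.2),

$$W(x,x')=W(Tx,Tx')=W(T^{-1}x,T^{-1}x'),\qquad x,x'\in X_t. \tag{B.3}$$

Each level set of $W(\cdot,0)$ is a strictly increasing arc, possibly a single point, whose lowest point lies on an axis. For $x\in X_t$, let $L_x\subset X_t$ be the part of the arc from that point up to $x$. By (B.3), $T$ maps $L_x$ continuously and injectively into the same arc, and it fixes the lowest point. It therefore preserves order on the arc. So either $Tx=x$, or $Tx<x$, or $T^{-1}x<x$, where the inequalities hold in both coordinates.

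Suppose that $T\ne\mathrm{id}$ on $X_t$. Replacing $T$ by $T^{-1}$ if necessary, the open set $U=\{x\in\operatorname{int}X_t:Tx<x\}$ is nonempty. For $x\in U$, the iterates $T^jx$ stay in $L_x$ and decrease to a limit $x_\infty$. For $x,x'\in U$, repeated use of (B.3) gives

$$W(x,x')=\lim_jW(T^jx,T^jx')=W(x_\infty,x'_\infty)=\lim_jW(T^{j+1}x,T^jx')=W(Tx,x').$$

Thus $U$ does not distinguish $x$ from $Tx$, contrary to Assumption 2.4.

*Step 5: continuation.* Let $t^*>0$ be the supremum of the $t\le1$ such that $T=\mathrm{id}$ on $X_t$. By (B.2), $Q^*=Q$ on $V_t$ for $t<t^*$.

Fix $x_0\in X_{t^*}$. By Assumption 2.4, there are $z_1,z_2\in X_{t^*/2}$ such that $F=(W(\cdot,z_1),W(\cdot,z_2))$ has a nonsingular derivative at $x_0$. By strict monotonicity of the thresholds, there is $t<t^*$ such that $p(x,z_1),p(x,z_2)\in V_t$ for all $x\in X$ near $x_0$. Since $Tx_0=x_0$ and $Tz_j=z_j$, (B.2) gives $F(x)=F(Tx)$ near $x_0$. Hence $Tx=x$ there.

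By compactness, $T=\mathrm{id}$ on a neighborhood of $X_{t^*}$ in $X$. This forces $t^*=1$. Finally, (B.2) gives $Q^*=Q$ on $V_1=I_0\times I_1$. ∎

### Proof of Theorem 2.1

For each $n$, couple the two structures so that they produce the same $G_n$. The events $E_n$ for both structures occur together with probability approaching one. Choose such a realization for each large $n$.

The triple and types of $\tilde S$ form an oriented fit with $\Delta_n\to0$, so Lemma B.1 applies. By (a), $T$ carries $\mu$ to $\tilde\mu$. Both laws have uniform margins, so $T_A=T_B=\mathrm{id}$. ∎

The next lemma gives local identification when $\zeta_n=0$, and will give the convergence rate when $\zeta_n$ is of order $\eta_n$.

**Lemma B.2.** *Suppose that $C$ is not of Archimedean type on $O$. Let $J_n$ be intervals whose endpoints converge to those of $O$, and let $e_n=\sup_{J_n}|\gamma_n-\mathrm{id}|\to0$. If $(\gamma_n,\varphi_n)$ satisfies (2.4) on $J_n$ up to a uniform error $\zeta_n\ge0$, then $e_n\le K\zeta_n$ for all large $n$.*

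*Proof.* Otherwise $e_n>0$ and $\zeta_n/e_n\to0$ along a subsequence. Put $v_n=(\gamma_n-\mathrm{id})/e_n$. Add (2.4) over the pairs $(u,u')$, $(u',u'')$ and $(u'',u)$. The terms in $\varphi_n$ cancel, and the sum vanishes when $\gamma=\mathrm{id}$. Taylor's theorem then gives, uniformly on $J_n^3$,

$$v_n(u)\int_{u'}^{u''}c(s,u)\,ds+v_n(u')\int_{u''}^{u}c(s,u')\,ds+v_n(u'')\int_{u}^{u'}c(s,u'')\,ds\to0. \tag{B.4}$$

Fix $u'<u''$ in the interior of $O$, and pass to a subsequence on which $v_n(u')$ and $v_n(u'')$ converge. The coefficient of $v_n(u)$ is bounded away from zero. Solving for $v_n(u)$ shows that $\sup_{J_n}|v_n-v|\to0$ for a smooth function $v$ on $(0,1)$.

Hence $\max_O|v|=1$, and the left side of (B.4) vanishes on $O^3$ with $v$ in place of $v_n$. Applying $\partial_u\partial_{u'}$ yields (2.5), a contradiction. ∎

### Proof of Theorem 2.2

(i) We first verify Assumption 2.4, which implies Assumption 2.3. Suppose that $W(x,\cdot)=W(\bar x,\cdot)$ on an open rectangle, where $\bar x=(\bar a,\bar b)$. The maps

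$$f_0=\pi_0(\bar a,\cdot)\circ\pi_0(a,\cdot)^{-1},\qquad f_1=\pi_1(\cdot,\bar b)\circ\pi_1(\cdot,b)^{-1}$$

then satisfy $Q(f_0(u),f_1(w))=Q(u,w)$ on a rectangle. Taking the mixed derivative shows that they form a local symmetry. They are therefore identities, and $\bar x=x$.

Next suppose that $e\cdot\nabla_xW(x,\cdot)=0$ on an open rectangle for some $e\ne0$. In the coordinates $(u,w)=p(x,x')$, this reads

$$v_0(u)\,\partial_1Q+v_1(w)\,\partial_2Q=0$$

for a nonvanishing vector field $(v_0(u),v_1(w))$. Its flow acts separately on the two coordinates and preserves $Q$. This gives a nontrivial local symmetry, which is impossible.

Now let $\tilde S$ be observationally equivalent to $S$. By Theorem 2.1, (2.4) holds. Its mixed derivative, together with symmetry of $c$, gives

$$c(u,\gamma(u'))\,\gamma'(u')=c(\gamma(u),u')\,\gamma'(u). \tag{B.5}$$

Substituting $w=\gamma(u')$ shows that $(\gamma,\gamma^{-1})$ is a local symmetry. Hence $\gamma=\mathrm{id}$ on $J$.

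The right endpoint of $J$ is $r$, and the left endpoint of $\gamma(J)$ is $\ell$. Thus $J=O$. Equation (2.4) now gives $\varphi=\psi=\mathrm{id}+\kappa$ on $O$ for a constant $\kappa$, and $\tilde O=O+\kappa$. All claims follow from (2.3) and the monotonicity of $\varphi$ and $\psi$.

(ii) Take observationally equivalent structures whose thresholds converge uniformly to those of $S$. The maps $\varphi_n,\psi_n$ from Theorem 2.1 converge uniformly to $\mathrm{id}$. Hence $J_n\to O$ and $\sup_{J_n}|\gamma_n-\mathrm{id}|\to0$. Lemma B.2 with $\zeta_n=0$ gives $\gamma_n=\mathrm{id}$ for large $n$. We conclude as in (i). ∎

### Proof of Proposition 2.3

(i) Work in normal or $t$ scores, and put $D(u,w)=u^2+w^2-2\rho uw$. Let $(f_0,f_1)$ be a local symmetry in these coordinates.

In the Gaussian case, take the mixed derivative of the log density, which is the local dependence function of Holland and Wang (1987). Since $\rho\ne0$, this gives $f_0'(u)f_1'(w)=1$. Both maps are therefore affine, and $D(f_0,f_1)=D$. This polynomial identity holds on all of $\mathbb R^2$. Comparing the coefficients of $u^2$ and $w^2$, and the unique minimizers, gives $f_0=f_1=\mathrm{id}$.

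In the $t$ case with $\nu>0$ degrees of freedom, put $\kappa=\nu(1-\rho^2)$ and $\lambda_j=(f_j')^{-2/(\nu+2)}$. The symmetry equation becomes

$$\lambda_0(u)\lambda_1(w)\{\kappa+D(f_0(u),f_1(w))\}=\kappa+D(u,w).$$

Since $\rho\neq0$, the coefficient matrix of $\kappa+D$ in the basis $(1,u,u^2)$ is nonsingular. Comparing the spans of the two sides as functions of $u$ shows that $\lambda_0$, $\lambda_0f_0$ and $\lambda_0f_0^2$ are polynomials of degree at most two.

Write $f_0=P_1/P_2$ in lowest terms. Then $P_2^2$ divides $\lambda_0$. If $P_2$ were nonconstant, $P_1$ and $P_2$ would have degree at most one, with $\lambda_0\propto P_2^2$ and $f_0'\propto P_2^{-2}$. The latter gives $\lambda_0\propto|P_2|^{4/(\nu+2)}$, a contradiction. So $f_0$ is a polynomial, and the degree bound makes it affine. The same holds for $f_1$. The product $\lambda_0\lambda_1$ is thus constant, and comparing minima shows that it equals one. We conclude as in the Gaussian case.

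(ii) Comparing spans shows that $f_0'$ and $f_0^df_0'$ are polynomials of degree at most $d$. Hence $f_0$ is affine, and likewise $f_1$. Translate both coordinates by the same amount so that $c_{d,d-1}=c_{d-1,d}=0$, and write $f_j(u)=k_ju+b_j$.

The coefficient of $u^dw^d$ gives $k_0k_1=1$. The coefficients of $u^dw^{d-1}$ and $u^{d-1}w^d$ give $b_0=b_1=0$. It follows that $c_{ij}(k_0^{i-j}-1)=0$ for all $i,j$. If $k_0\ne1$, the matrix $(c_{ij})$ is diagonal, with $c_{22}\ne0$ by nonsingularity. The integral of $c$ over $w$ then has a nonzero coefficient on $u^2$, contradicting the uniform margin.

Finally, symmetric polynomial copula densities of degree $d$ have the form $1+\sum_{i,j=1}^d\beta_{ij}\mathcal L_i(u)\mathcal L_j(w)$, where the $\mathcal L_i$ are the Legendre polynomials on $[0,1]$ and $\beta$ is symmetric. The conditions in (ii) are $\det\beta\ne0$ and $\beta_{dd}\ne0$, which fail only on a null set. The Bernstein polynomials of a symmetric copula are symmetric copulas and converge to it uniformly (Sancetta and Satchell, 2004). Mixing them slightly with the independence copula and perturbing $\beta$ proves density. ∎

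**Lemma B.3.** *Assume the hypotheses of Theorem 2.4. Let $\varphi_s,\psi_s$ be maps of $(0,1)$ that are smooth in $(s,u)$, and that equal $\mathrm{id}$ at $s=0$ and outside a fixed compact set. Suppose that, for small $s$,*

$$H_s(u,w)=u-Q(\varphi_s^{-1}(u),\psi_s^{-1}(w))$$

*is symmetric on $O'\times O'$, where $O'\supset O$ is a fixed open interval. Then, for small $s$, a structure with thresholds $\varphi_s\circ\pi_0$ and $\psi_s\circ\pi_1$ generates the same law of $G_n$ as $S$ for every $n$.*

*Proof.* Choose smooth cutoffs $\chi_q$, compactly supported in $(0,1)$ and equal to one near $I_q$, such that $\chi_0\chi_1$ is supported in $O'$. Put $\chi(u,w)=\chi_0(u)\chi_1(w)$ and $R=H_s-C$. Let $\top$ denote exchange of the two arguments, and define

$$C_s=C+\chi R+(\chi R)^\top-\chi\chi^\top R.$$

Since $R=R^\top$ on the support of $\chi\chi^\top$, the function $C_s$ is symmetric and equals $H_s$ wherever $\chi=1$. The difference $C_s-C$ is supported in a fixed compact subset of $(0,1)^2$ and tends to zero in $C^2$. Thus $C_s$ is a copula with positive density for small $s$.

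Keep $\mu$ unchanged. The new structure has the same function $W$, and it satisfies Assumptions 2.1–2.3 for small $s$.

It remains to match mutual links. Given the two types, let $U_s$ be the probability that $(1,1)$ is the unique equilibrium, and $\Pi_s$ the probability of two equilibria. These converge uniformly to $U_0$ and $\Pi_0$, and $\inf\Pi_0>0$ because $\pi_0<\pi_1$. Hence

$$\sigma_s=(U_0+\sigma\Pi_0-U_s)/\Pi_s$$

lies in $[0,1]$ for small $s$. Under this selection probability, pairs are independent given the types, with the same four outcome probabilities as before. ∎

### Proof of Theorem 2.4

(i) If $v$ vanished on $O$, fixing $w$ in the interior of $O$ in (2.5) would give $v\equiv0$. So $v\not\equiv0$ on $O$. Multiply $v$ by a compactly supported cutoff equal to one near $O$, and let $\gamma_s$ be the flow of the resulting vector field.

By (2.5), $(\gamma_s,\gamma_s^{-1})$ is a local symmetry near $O\times O$ for small $s$. Thus $\gamma_s$ satisfies (B.5) there. The antisymmetric function

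$$D_s(u,u')=Q(u,\gamma_s(u'))-Q(u',\gamma_s(u))$$

consequently has zero mixed derivative, so it equals $D_s(u,\ell)-D_s(u',\ell)$.

Set $\varphi_s(u)=\ell+D_s(u,\ell)$ near $O$. This is the identity at $s=0$, and we extend it to $(0,1)$ by applying a cutoff to $\varphi_s-\mathrm{id}$. Set $\psi_s=\varphi_s\circ\gamma_s^{-1}$. Then (2.4) holds near $O$, so

$$H_s(\varphi_s(u),\varphi_s(u'))=\varphi_s(u)-Q(u,\gamma_s(u'))$$

is symmetric. Lemma B.3 supplies $S_s$.

If $S_s$ had the same overlap thresholds as $S$, then $\varphi_s=\psi_s$ would hold in the interior of $O$. This would give $\gamma_s=\mathrm{id}$ there, which is false for $s\ne0$.

Now let $u=\pi_0(x)$ and $w=\pi_1(x)$ lie in the interior of $O$. By (2.4),

$$\tau_s(x)=\varphi_s(\gamma_s^{-1}(w))-\varphi_s(u)=Q(\gamma_s^{-1}(w),\gamma_s(u))-Q(u,w).$$

Its derivative at $s=0$ is $-\partial_1Q(w,u)v(w)+\partial_2Q(w,u)v(u)$. This is negative when $v>0$.

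(ii) Apply Lemma B.3 with $\varphi_s=\psi_s=\mathrm{id}+s$ near $O$. Then $H_s(u,w)=s+C(u-s,w-s)$ is symmetric near $O\times O$, and $\ell$ changes.

If $\pi_0(x)<\ell$, take $\psi_s=\mathrm{id}$ and $\varphi_s=\mathrm{id}+s\chi$, where $\chi$ is compactly supported in $(0,\ell)$ and nonzero at $\pi_0(x)$. Then $H_s=C$ near $O\times O$, while $\tau(x)$ changes. If $\pi_1(x)>r$, perturb $\psi_s$ on $(r,1)$ in the same way. ∎

### Proof of Corollary 2.5

Suppose that (2.5) holds on $O$. With $w$ fixed, it is a linear differential equation for $v(u)$ whose coefficients are analytic on $(0,1)$ and whose leading coefficient is positive. So $v$ extends analytically to $(0,1)$, and (2.5) extends with it. The claim now follows from Theorems 2.2(ii) and 2.4(i). ∎

### Proof of Theorem 3.2

It suffices to prove the bound on $E_n$ for large $n$ and every equilibrium. If it failed, there would be a sequence of realizations along which the error divided by $\eta_n$ diverges. We show that a subsequence has error $O(\eta_n)$. Write $f\approx f'$ when $f-f'=O(\eta_n)$ uniformly on the relevant domain, and index the estimated triple by $n$.

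The estimator has $\Delta_n=O(\eta_n)$, because the true fit does. By compactness, $\hat\theta$ converges along a subsequence to some $\tilde\theta\in\Theta$. Apply Lemma B.1, and relabel the estimated types and thresholds by the fixed product map $T$. This leaves the estimated overlap thresholds of each pair unchanged.

After relabeling, $W_n\to W$ in $C^1$ and $\tilde\theta$ satisfies (2.3). The argument for Theorem 2.2(i) gives $\varphi=\psi$ on $O$ and $\varphi(O)=\tilde O$.

Let $T_nx$ be the estimated type of an agent whose true type is nearest to $x$. Then $T_n\to\mathrm{id}$ uniformly, the image of $T_n$ is $O(\eta_n)$-dense in $X$, and

$$W(x,x')\approx W_n(T_nx,T_nx'). \tag{B.6}$$

*Step 1: the axes.* Cover $X$ by finitely many neighborhoods, on each of which some $F=(W(\cdot,z_1),W(\cdot,z_2))$ has a uniformly nonsingular derivative. The map $F_n=(W_n(\cdot,T_nz_1),W_n(\cdot,T_nz_2))$ converges to $F$ in $C^1$, and $F\approx F_n\circ T_n$ by (B.6). The mean value theorem gives, uniformly when $|z-x|\to0$,

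$$T_nz-T_nx=z-x+o(|z-x|)+O(\eta_n). \tag{B.7}$$

Let $x$ lie on the bottom edge, and let $s$ be the second coordinate of $T_nx$. Choose $z$ with $T_nz\approx T_nx-(0,s)$. The second coordinate of $z$ is nonnegative, so (B.7) gives $s=O(\eta_n)$.

Conversely, let $\tilde x$ lie on the bottom edge, and choose $z$ with $T_nz\approx\tilde x$. Let $x$ be the projection of $z$ onto that edge. The second coordinate of $T_nx$ is nonnegative, so (B.7) gives $z\approx x$ and $T_nx\approx\tilde x$. The same statements hold for the left edge.

There are therefore maps $\alpha_n,\beta_n$ of $[0,1]$ into itself, converging uniformly to $\mathrm{id}$ and having $O(\eta_n)$-dense ranges, such that

$$T_n(a,0)\approx(\alpha_n(a),0),\qquad T_n(0,b)\approx(0,\beta_n(b)).$$

Choose $R_n:X\to X$, equal to $\mathrm{id}$ on the axes, such that $(\alpha_n,\beta_n)(R_nx)\approx T_nx$. Then $R_n\to\mathrm{id}$ uniformly.

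Define

$$\varphi_n=Q_n(\cdot,\ell_n)^{-1}\circ Q(\cdot,\ell)\ \text{ on } I_0,\qquad \psi_n=Q_n(\pi_{n,0}(0),\cdot)^{-1}\circ Q(\pi_0(0),\cdot)\ \text{ on } I_1.$$

These maps are well defined for large $n$ and converge to $\varphi,\psi$ in $C^1$. Evaluating (B.6) on the axes, as in Step 3 of Lemma B.1, gives

$$\pi_{n,0}(\alpha_n(a),\beta_n(b))\approx\varphi_n(\pi_0(a,b)),\qquad \pi_{n,1}(\alpha_n(a),\beta_n(b))\approx\psi_n(\pi_1(a,b)). \tag{B.8}$$

The functions $Q_n^*(u,w)=Q_n(\varphi_n(u),\psi_n(w))$ are uniformly Lipschitz and satisfy

$$Q(p(x,x'))\approx Q_n^*(p(R_nx,R_nx')). \tag{B.9}$$

In particular, $Q_n^*\approx Q$ on $V_*$.

*Step 2: the interior.* By Assumption 3.2 and continuity, there are $z_j=(a_j,0)$, with $a_j<1$, for which $F=(W(\cdot,z_1),W(\cdot,z_2))$ has a nonsingular derivative at $0$. For $x$ near $0$ and large $n$, we have $p(R_nx,z_j)\in V_*$. Thus (B.9) gives $F(x)\approx F(R_nx)$, and $R_n\approx\mathrm{id}$ on some $X_t$ with $t>0$.

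Let $t^*$ be the supremum of such $t$. For each $t<t^*$, (B.9) gives $Q_n^*\approx Q$ on $V_t$. Fix $x_0\in X_{t^*}$, and choose $z_1,z_2$ and $F$ as in Step 5 of Lemma B.1. Since $R_nz_j\approx z_j$ and $R_n\to\mathrm{id}$, we again obtain $F(x)\approx F(R_nx)$ near $x_0$. Hence $R_n\approx\mathrm{id}$ there.

Compactness yields $t^*=1$ and $R_n\approx\mathrm{id}$ on $X$. Consequently $Q_n^*\approx Q$ on $I_0\times I_1$, and (B.8) gives

$$\pi_{n,0}(\hat A_i,\hat B_j)\approx\varphi_n(\pi_0(A_i,B_j)),\qquad \pi_{n,1}(\hat A_i,\hat B_j)\approx\psi_n(\pi_1(A_i,B_j)). \tag{B.10}$$

*Step 3: the diagonal.* Let $J_n=\varphi_n^{-1}(\varphi_n(I_0)\cap\psi_n(I_1))$ and $\gamma_n=\psi_n^{-1}\circ\varphi_n$. Then $J_n\to O$ and $\sup_{J_n}|\gamma_n-\mathrm{id}|\to0$. Symmetry of $C_n$ and $Q_n^*\approx Q$ show that (2.4) holds on $J_n$ up to $O(\eta_n)$.

A rigid copula is not of Archimedean type on $O$, so Lemma B.2 gives $\gamma_n\approx\mathrm{id}$. Equation (2.4) then gives $\varphi_n(u)-\varphi_n(u')\approx u-u'$ on $J_n$.

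By (B.8), the endpoints of $\varphi_n(I_0)$ and $\psi_n(I_1)$ are within $O(\eta_n)$ of those of the ranges of $\pi_{n,0}$ and $\pi_{n,1}$. In particular, $\varphi_n(r)\approx r_n$ and $\psi_n(\ell)\approx\ell_n$. It follows that the right endpoint of $J_n$ is within $O(\eta_n)$ of $r$, and the left endpoint of $\gamma_n(J_n)$ is within $O(\eta_n)$ of $\ell$. Therefore

$$\varphi_n(u)-\ell_n\approx\psi_n(u)-\ell_n\approx u-\ell\qquad\text{on }O.$$

Combining this with (B.10) and the monotonicity of $\varphi_n$ and $\psi_n$ gives $\bar\pi_q^{\hat\theta}(\hat A_i,\hat B_j)\approx\bar\pi_q(A_i,B_j)$, as required. ∎
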